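# SAMPLE-SIZE THRESHOLDS FOR AVOIDING PROFIT MINIMA AND SADDLES IN BI-LEVEL STOCHASTIC APPROXIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bi-level stochastic approximation plans electricity exports using the shadow prices of a dispatch program sampled with $n_t$ scenarios at iteration $t$. We ask how fast $n_t$ must grow for the method to avoid minima and saddles of the profit. We assume complete recourse and step sizes $1/(t+\tau)$, and consider smooth strict saddles at which the gradient error has an unstable component of order $n^{-1/2}$. Every nondecreasing schedule with $\log n_t\neq O(t(\log\log t)^2/\log t)$ avoids them almost surely. For log-concave schedules of at least logarithmic growth, this condition is also necessary: otherwise, on some instance, the method converges with positive probability to a strict local minimum of profit. If the demand law at the trading nodes is Lipschitz in total variation under shifts, nondecreasing superpolynomial schedules avoid the nondegenerate minima among these points, while each polynomial schedule can still be trapped.

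## 1 INTRODUCTION

A hydroelectric authority that trades with its neighbors earns a non-concave revenue and pays a cost given by a two-stage stochastic linear program. Wollega, Ghosh, and Squillante (2016) maximize the difference by stochastic approximation (SA). Each iteration solves a sample-average approximation (SAA) of the dispatch problem and uses its multipliers as a cost gradient. Their Theorem 1, given with a proof sketch, asserts convergence to the stationary set whenever $n_t\to\infty$. Their algorithm nevertheless takes the expensive geometric schedule $n_t=n_0\eta^t$.

Does geometric growth buy anything? The stationary set contains minima and saddles of the profit, and noise is usually trusted to push SA away from them. We show that here the sample-size schedule decides the matter, and that in the worst case a regular schedule must be nearly geometric.

Avoidance of unstable equilibria goes back to Pemantle (1990) and Brandière and Duflo (1996). The closest general result is Theorem 2.2.4 of Raimond and Tarrès (2023). It requires the bias, measured in units of the noise amplitude, to be square-summable. The bias and noise of an SAA price can both have order $n^{-1/2}$, so this hypothesis can fail for every schedule. Qiu et al. (2026) weaken the usual excitation and smoothness hypotheses. Known counterexamples use noise that vanishes at the equilibrium (Ziyin et al. 2022) or a nonsmooth objective (Li and Hu 2026). Our traps have neither feature. Pasupathy et al. (2018) study sample-size growth for the different purpose of efficient convergence rates.

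The mechanism is the optimistic bias of SAA (Mak, Morton, and Wood 1999). A sampled program overvalues flexibility, and so it can put a small convex kink into the cost at the plan that keeps the most options open. The kink shrinks as $n_t$ grows, but the iterates can shrink with it. Informally, if $\log n_t$ grows at rate $\gamma$, escape needs a run of unusually accurate samples, whose probability is $\exp(-\Theta(\gamma^{-1}\log^2\gamma^{-1}))$. Comparing this with $1/t$ suggests the scale
$$\psi(t)=\frac{t(\log\log t)^2}{\log t}.$$

Our results assume complete recourse and the smoothness and excitation conditions of Section 3. They are as follows.

- Nondecreasing schedules with $\log n_t\ne O(\psi(t))$, including the geometric one, avoid strict saddles in every dimension (Theorem 1).
- Every nondecreasing unbounded schedule with $\log(n_{t+1}/n_t)=O(\psi(t)/t)$ is trapped at a profit minimum of some instance (Theorem 2). The threshold is therefore exact for regular schedules (Corollary 2).
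- If demand at the trading nodes has a sufficiently regular density, the threshold for avoiding nondegenerate minima falls to superpolynomial growth (Theorems 3 and 4).
- A polynomial schedule that occasionally takes a deliberately small sample avoids strict saddles (Corollary 1).

These are worst-case statements, and the trapping instances contain exact ties between marginal costs.

Section 2 states the model and Section 3 the algorithm. Section 4 proves the results. Section 5 exhibits a trap in a system with two dams.

## 2 PROBLEM FORMULATION

The export plan $e\in\mathbb R^K$ is chosen to maximize
$$p(e)=r(e)-c(e),\tag{OUTER}$$
where $r(e)=\sum_k r_k(e_k)$ is twice continuously differentiable ($C^2$), and
$$c(e)=\min_{x\in X}\ \{f\cdot x+\mathbb E\,H(x,e,\omega)\}.\tag{INNER}$$
Here $X$ is a nonempty bounded polyhedron of dispatch decisions, and $H$ is the value of the second-stage linear program in scenario $\omega$. Replacing the expectation by an average over $n$ independent scenarios defines $c_n$.

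### 2.1 Formulation Details

The second stage has deterministic matrices and costs, and an integrable random right-hand side. We assume complete recourse, meaning that $H$ is always finite. This holds when shortfalls and surpluses are priced. Models that need feasibility cuts are not covered.

Write $z=(x,e)$. By duality,
$$Q(z,\omega):=f\cdot x+H(x,e,\omega)=\max_i\{\alpha_i\cdot z+\beta_i(\omega)\},$$
with finitely many deterministic slopes $\alpha_i$. Let $F$ and $F_n$ be the expectation and the sample average of $Q$. The functions $c$ and $c_n$ are convex, with a common deterministic Lipschitz constant, and $c_n$ is piecewise linear.

We call $z$ feasible if $x\in X$. Directional derivatives are written $Q'(z;v)$, and $C$ denotes constants that depend only on the instance and the fixed parameters of the algorithm.

## 3 BI-LEVEL STOCHASTIC APPROXIMATION

Fix $\tau\ge1$, step sizes $\varepsilon_t=1/(t+\tau)$, and deterministic sample sizes $n_t\to\infty$. Iteration $t$ draws $n_t$ fresh scenarios and sets
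$$e_{t+1}=e_t+\varepsilon_t\big(\nabla r(e_t)-D_t\big),\qquad D_t=D_{n_t}(e_t).\tag{1}$$
Here $D_n(e)$ is a fixed measurable selection from $\partial c_n(e)$. This is estimator (13) of Wollega et al., with the scenario multipliers taken from a dual optimum of the whole sampled program. We use the sign appropriate to maximization. In the examples $K=1$, $D_n$ is the right derivative, and $\operatorname{sgn}0=1$. The history before iteration $t$ is $\mathcal F_t$.

A point $e^*$ is a *strict saddle* if $c$ is $C^2$ near $e^*$, $\nabla p(e^*)=0$, and $\nabla^2p(e^*)$ has a positive eigenvalue. Nondegenerate minima are included. Let $P$ be the orthogonal projection onto the eigenvectors with positive eigenvalues. The saddle is *excited* if, for some $\sigma>0$,
$$n\,\mathbb E\,|P(D_n(e)-\nabla c(e))|^2\ge\sigma^2\quad\text{for all $e$ near $e^*$ and all large $n$}.\tag{2}$$
Thus the error has its nominal order $n^{-1/2}$ in some unstable direction. Some such condition is needed, since a deterministic instance started at $e^*$ can stay there.

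The algorithm *avoids* $e^*$ if there is a ball $B$ centered at $e^*$ such that, from every start, almost surely $e_t\notin B$ infinitely often. It is *trapped* at $e^*$ if $\mathbb P(e_t\to e^*)>0$ for a set of starts of positive Lebesgue measure.

## 4 CONVERGENCE ANALYSIS

### 4.1 The Error of the Gradient Estimator

We need a lower bound on the probability that the gradient error is unusually small. We obtain it by comparing the error with finitely many sample means. The cone decomposition below is the device of Cook et al. (1986).

**Lemma 4.1.** *Let $u$ be a signed coordinate vector of $\mathbb R^K$. There is a finite set $\mathcal G_u$ of vectors with $e$-part $u$ that has the following property. For feasible $z_0=(x_0,e)$ and $z_1=(x_1,e+su)$ with $s>0$, there are convex weights $\theta_v$ such that, with $a=s\sum_{v\in\mathcal G_u}\theta_vv$, the points $z_0+a$ and $z_1-a$ are feasible and, for every $\omega$,*
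$$Q(z_0+a)-Q(z_0)\le Q(z_1)-Q(z_1-a)\le-Q'(z_1;-a)=-s\sum_v\theta_vQ'(z_1;-v).$$

*Proof.* Consider the linear forms $\alpha_i-\alpha_j$, the constraint rows of $X$, and the coordinates of $e$. Prescribing a weak sign for each form defines a polyhedral cone. These finitely many cones cover the space. Fix finite generating sets for them, and let $\mathcal G_u$ consist of the generators whose $e$-part is a positive multiple of $u$, rescaled to have $e$-part $u$.

Write $z_1-z_0$ as a nonnegative combination of the generators of one cone. Coordinates of $e$ cannot cancel, so each generator used has $e$-part a nonnegative multiple of $u$. Let $a$ collect the terms with nonzero $e$-part, and let $a'$ collect the rest. Each constraint row has the same weak sign on $a$ and $a'$. Hence $z_0+a$ and $z_0+a'=z_1-a$ are feasible.

On this cone the forms $\alpha_i$ are totally ordered. Let pieces $i$ and $j$ be active at $z_0+a$ and $z_0+a'$. Evaluating the piece with the larger form at $z_1$, and the other at $z_0$, gives
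$$Q(z_0+a)+Q(z_0+a')\le Q(z_1)+Q(z_0).$$
This is the first inequality, and the second is convexity. The total ordering also makes $v\mapsto Q'(z_1;-v)$ linear on the cone. □

**Lemma 4.2.** *Suppose $c$ is $C^2$ near a closed ball $B_0$, and put $Z=\sqrt n(\nabla c(e)-D_n(e))$. There are constants $C,\nu$ such that, for all $e\in B_0$ and all large $n$,*
$$\mathbb E|Z|^4\le C,\qquad \mathbb P(|Z|\le\delta)\ge(1+\delta^{-2})^{-\nu}\quad\text{for }\delta\ge n^{-1/\nu}.$$

*Proof.* Take $s=1/n$. Let $z_0$ solve the sampled problem at $e$, and let $z_1$ be a deterministic solution of the true problem at $e+su$. By Lemma 4.1,
$$s\,u\cdot D_n(e)\le c_n(e+su)-c_n(e)\le F_n(z_0+a)-F_n(z_0)\le-F_n'(z_1;-a).$$
Also $F(z_1-\theta a)\ge c(e+(1-\theta)su)$ for $\theta\in[0,1]$, with equality at $\theta=0$. Hence $-F'(z_1;-a)\le s\,u\cdot\nabla c(e+su)$, and
$$u\cdot(D_n(e)-\nabla c(e))\le C/n+\max_{v\in\mathcal G_u}|F_n'(z_1;-v)-F'(z_1;-v)|.$$
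Taking all $u$ gives $|Z|\le C(1+|S_n|)/\sqrt n$. Here $S_n$ is a sum of $n$ i.i.d. centered vectors, whose dimension $N$ and bound do not depend on $e$ or $n$. The moment bound follows.

A centered Gaussian vector with bounded covariance gives mass at least $\delta^N/C$ to the ball of radius $\delta\le1$. Lindeberg's replacement argument, applied to a smooth bump at scale $\delta$, has error at most $C\delta^{-3}n^{-1/2}$. Thus $\mathbb P(|Z|\le\delta)\ge\delta^N/C$ for $n^{-1/(4N+12)}\le\delta\le1$ and large $n$. For large $\delta$, Chebyshev's inequality gives the lower bound $1-C\delta^{-2}$. These two bounds and monotonicity in $\delta$ give the claim for large enough $\nu$. □

### 4.2 Avoidance of Strict Saddles

Let $e^*=0$ be an excited strict saddle. By (2), Lemma 4.2, and the Paley–Zygmund inequality, there are $q,R>0$ such that both events
$$\mathcal E_1=\{|PZ|\ge\sigma/2,\ |Z|\le R\},\qquad\mathcal E_2=\{|Z|\le\sigma/8\}$$
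have probability at least $q$, for all $e$ near $0$ and all large $n$. Set $\kappa=\sigma/(8R+\sigma)$ and $V(y)=|Py|-\kappa|(I-P)y|$. If $Z$ and $Z'$ are values taken on $\mathcal E_1$ and $\mathcal E_2$, then
$$V(Z-Z')\ge\sigma/4.\tag{3}$$

Let $\lambda$ be the smallest positive eigenvalue of $\nabla^2p(0)$. Choose a closed ball $B$ around $0$ on which these bounds hold and $\|\nabla^2p-\nabla^2p(0)\|\le\kappa\lambda/8$. Define
$$\zeta_t=\mathbf 1_{\{e_t\in B\}}(\nabla c(e_t)-D_t),\qquad\Gamma_t=\{e_s\in B\text{ for all }s\ge t\},$$
$$w_{t,s}=\varepsilon_s\prod_{j=t+1}^s(1+\lambda\varepsilon_j/2)^{-1},\qquad R_t=\sum_{s>t}w_{t,s}|\zeta_s|,\qquad\rho_t=\frac{\sigma\varepsilon_t}{20\sqrt{n_t}}.$$
Telescoping gives $\sum_{s>t}w_{t,s}\le2/\lambda$. For large $s$, both bounds of Lemma 4.2 hold for $\sqrt{n_s}\zeta_s$, conditionally on $\mathcal F_s$.

By Lévy's zero–one law, avoidance follows if $\mathbb P(\Gamma_t\mid\mathcal F_t)$ is bounded away from $1$ along a deterministic sequence of times tending to infinity.

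The next lemma says that one step often displaces the iterate by an amount that later errors must undo. Comparing two trajectories in this way is standard; see Jin et al. (2017).

**Lemma 4.3.** *For large $t$ there is an event $\mathcal K_t\in\mathcal F_{t+1}$, with $\mathbb P(\mathcal K_t\mid\mathcal F_t)\ge q$, such that $R_t>\rho_t$ on $\mathcal K_t\cap\Gamma_t$.*

*Proof.* Consider deterministic sequences $(y_s)_{s>t}$ in $B$ satisfying
$$y_{s+1}=y_s+\varepsilon_s(\nabla p(y_s)+\xi_s),\qquad\sum_{s>t}w_{t,s}|\xi_s|\le\rho_t.$$
Let $W$ be the closure of the set of their initial points, and let $\Delta_s$ be the difference of two such sequences.

If $V(\Delta_s)\ge0$, then $|\Delta_s|\le2|P\Delta_s|/\kappa$. The map $I+\varepsilon_s\nabla^2p(0)$ expands the range of $P$ by at least $1+\lambda\varepsilon_s$ and does not expand its orthogonal complement. The choice of $B$ therefore gives
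$$V(\Delta_{s+1})\ge(1+\lambda\varepsilon_s/2)V(\Delta_s)-2\varepsilon_s|\xi_s-\xi_s'|.$$
If $V(\Delta_{t+1})>4\rho_t$, induction yields
$$V(\Delta_{s+1})\ge(V(\Delta_{t+1})-4\rho_t)\prod_{j=t+1}^s(1+\lambda\varepsilon_j/2)\to\infty,$$
which is impossible in $B$. Thus $V(y-y')\le4\rho_t$ for all $y,y'\in W$.

Given $\mathcal F_t$ with $e_t\in B$, the point $e_{t+1}$ is a fixed vector plus $\varepsilon_tZ/\sqrt{n_t}$. By (3), outcomes in $\mathcal E_1$ and $\mathcal E_2$ give points whose difference has $V\ge5\rho_t$. So one of these two events forces $e_{t+1}\notin W$. Take $\mathcal K_t=\{e_t\notin B\text{ or }e_{t+1}\notin W\}$. □

**Theorem 1** *Suppose that*

- *$e^*$ is an excited strict saddle;*
- *$n_t$ is nondecreasing; and*
- *$\limsup_t\log n_t/\psi(t)=\infty$.*

*Then the algorithm avoids $e^*$.*

*Proof.* Fix a large $t$. Let $T\to\infty$ along times at which $\log n_T\ge4\gamma T$, where $\gamma=20\nu\,\psi(T)/T$. We show that $\mathbb P(\Gamma_t\mid\mathcal F_t)\le1-q+o(1)$.

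If $t\le s<s'\le T$ and $n_{s'}\ge T^8n_s$, then monotonicity, Lemma 4.2, and Markov's inequality give
$$\mathbb P\Big(\sum_{j\ge s'}w_{s,j}|\zeta_j|>\rho_s/2\ \Big|\ \mathcal F_t\Big)\le\frac{C}{\rho_s\sqrt{n_{s'}}}=O(T^{-3}).\tag{4}$$
If some $s\in[t,T)$ has $n_{s+1}\ge T^8n_s$, then (4) and Lemma 4.3 finish the proof. Assume there is no such $s$.

*Windows of steady growth.* Put $\ell_s=\log n_s-\gamma s$. For $0\le i\le\lceil\sqrt T\rceil$, put $h_i=\gamma T+16i\log T$. For large $T$ we have $\ell_t\le h_i<\ell_T$. Let $t_i$ be the last time in $[t,T]$ with $\ell_{t_i}\le h_i$. Then $\ell_s>h_i$ for $t_i<s\le T$. Since increments of $\ell$ are below $8\log T$, also $\ell_{t_i}>h_i-8\log T$. Consequently the $t_i$ increase strictly, and
$$n_{t_i}\ge T,\qquad n_{t_{i+1}}\ge T^8n_{t_i},\qquad n_s\ge n_{t_i}\exp(\gamma(s-t_i))\quad(t_i\le s\le T).$$

*A displacement followed by accurate samples.* Put $\delta_j=(\sigma/160)\gamma\exp(\gamma j/4)$, and define
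$$A_i=\mathcal K_{t_i}\cap\{\sqrt{n_s}|\zeta_s|\le\delta_{s-t_i}\text{ for }t_i<s<t_{i+1}\}\in\mathcal F_{t_{i+1}}.$$
On $A_i$,
$$\sum_{t_i<s<t_{i+1}}w_{t_i,s}|\zeta_s|\le\frac{\varepsilon_{t_i}}{\sqrt{n_{t_i}}}\,\frac{\sigma\gamma}{160}\sum_{j\ge1}\exp(-\gamma j/4)\le\frac{\rho_{t_i}}2.$$
By Lemma 4.3, $A_i\cap\Gamma_t$ is therefore contained in the event in (4) with $(s,s')=(t_i,t_{i+1})$. The union of these intersections has conditional probability $O(T^{-2})$.

*Some window succeeds.* Let $\Lambda=2\log(160/(\sigma\gamma))$, so that $\Lambda\sim2\log\log T$. An integral comparison gives
$$\sum_{j\ge1}\log(1+\delta_j^{-2})\le\frac2\gamma\int_{-\infty}^{\Lambda}\log(1+\exp y)\,dy\le\frac{\Lambda^2+4}{\gamma}\le\frac{\log T}{4\nu}.$$
Since $\delta_j\ge T^{-1/\nu}$, Lemma 4.2 applies at every step of the window. Hence $\mathbb P(A_i\mid\mathcal F_{t_i})\ge qT^{-1/4}$. The probability that no $A_i$ occurs is at most $(1-qT^{-1/4})^{\sqrt T}\to0$. □

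Without monotonicity, avoidance can be much cheaper.

**Corollary 1.** *If $n_t\to\infty$ and*
$$\liminf_t\frac{\sqrt{n_t}}{\varepsilon_t}\sum_{s>t}\frac{\varepsilon_s}{\sqrt{n_s}}=0,$$
*then every excited strict saddle is avoided. One such schedule is $n_t=(t+1)^3$, except that $n_t=\lceil\sqrt t\,\rceil$ when $t$ is a factorial.*

*Proof.* Along a subsequence, $\mathbb E[R_t\mid\mathcal F_t]/\rho_t\to0$ uniformly. Apply Markov's inequality and Lemma 4.3. In the example, at $t=j!$ the displayed ratio is $O(t^{-1/4}+j^{-5/4})$. □

### 4.3 Trapping Below the Threshold

In all our examples $K=1$ and $r$ is Lipschitz. We first show that it suffices to start late.

**Lemma 4.4.** *Suppose that, for some $T$ and $b>0$, the recursion started at time $T$ from any point of $(-b,b)$ converges to $0$ with positive probability. Then the algorithm is trapped at $0$.*

*Proof.* Fix a sample and a target $y$. The coercive function $e^2/2-ye+\varepsilon_t(r(e)-c_{n_t}(e))$ has a minimizer, which cannot be a kink of $c_{n_t}$. The update map (1) is continuous at this point and sends it to $y$. Working backward from $e_T=0$, for every realization of the first $T$ samples we find an interval of starts that leads to $|e_T|<b$. Fubini's theorem and the Markov property complete the proof. □

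Suppose now that $r'(e)=r'(0)+\lambda e$ for $|e|\le1/2$, where $\lambda>0$. Define the inward push $y_t=\varepsilon_t\operatorname{sgn}(e_t)(D_t-r'(0))$. For $|e_t|\le1/2$,
$$\operatorname{sgn}(e_t)\,e_{t+1}=(1+\lambda\varepsilon_t)|e_t|-y_t.\tag{5}$$

**Lemma 4.5.** *Let $b_t\to0$ be positive, let $L_t=O(\log t)$ be positive integers, and let $T$ be large. A path with $|e_{T+1}|\le b_T$ converges to $0$ provided that*

*(i) $y_t\le|e_t|+b_t$ whenever $t>T$ and $|e_t|\le1/2$; and*

*(ii) for every $t\ge T$ such that $|e_s|\le1/2$ for all $t<s\le t+L_t$,*
$$\sum_{s=t+1}^{t+L_t}y_s\prod_{j=t+1}^s(1+\lambda\varepsilon_j)^{-1}\ge b_t.$$

*Proof.* Call $t$ a return if $|e_{t+1}|\le b_t$. Steps have size $O(\varepsilon_t)$. After a return at $t\ge T$ we therefore have $|e_s|\le b_t+CL_t\varepsilon_t\le1/2$ for $t<s\le t+L_t+1$.

Suppose none of $t+1,\dots,t+L_t$ is a return. By (i), the right side of (5) is at least $-b_s$ at each such time $s$, while its modulus exceeds $b_s$. So it is positive and equals $|e_{s+1}|$. Telescoping and (ii) give $|e_{t+L_t+1}|\le0$, a contradiction. Thus each return is followed by another within $L_t$ steps, and $e_t\to0$. □

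**Theorem 2** *Suppose that*

- *$n_t$ is nondecreasing and unbounded; and*
- *$\log(n_{t+1}/n_t)\le M\psi(t)/t$ for some $M>0$ and all large $t$.*

*Then there is an instance with $K=1$ and uniformly distributed data such that, near $0$, the optimal dispatch is unique and the profit is a strictly convex quadratic minimized at $0$. This minimum is excited, and the algorithm is trapped there.*

*Proof. The instance.* Let $J=\lceil48M\rceil$ and $m=2J+1$. Let $\omega_0,\dots,\omega_J$ be independent and uniform on $[-1,1]$, and put $\omega_{J+j}=-\omega_j$ for $1\le j\le J$. Take $X=[-1,1]^m$, $f=0$, and
$$H(x,e,\omega)=\sum_{j=0}^{2J}\Big\{\tfrac12|x_j-\omega_j|+(|e|-x_j)^+\Big\}.$$
One may read the $x_j$ as reserves that must each cover the traded volume. For $|e|\le1$, the unique optimum is $x_j=|e|$, and $c(e)=m(1+e^2)/4$. Let $r(e)=me^2/2$ for $|e|\le1/2$, extended to a Lipschitz $C^2$ function. Then $p(e)=m(e^2-1)/4$ near $0$.

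Let $G_j$ be the empirical distribution function of $\omega_j$. The sample average of $|x_j-\omega_j|/2$ has slope $G_j(x_j)-1/2$, whose modulus is less than the penalty slope $1$. The sampled program thus minimizes this average over $x_j\ge|e|$. For fixed $|e|\le1/2$, almost surely,
$$\operatorname{sgn}(e)D_n(e)=\sum_{j=0}^{2J}\big(G_j(|e|)-\tfrac12\big)^+\ \ge\ \sum_{j=1}^J\big|G_j(0)-\tfrac12\big|=:\frac{Y}{\sqrt n}.\tag{6}$$

Dropping the positive parts shows that
$$\operatorname{sgn}(e)(D_n(e)-c'(e))\ge\sum_{j=0}^{2J}\Big(G_j(|e|)-\frac{1+|e|}2\Big).$$
The right side is a centered mean of $n$ bounded i.i.d. variables. Their variance is at least $3/16$, because $\omega_0$ is independent of the other coordinates. The Berry–Esseen theorem gives (2).

*Condition (i).* Put $\eta_t=\sqrt{\log t/n_t}$ and $b_t=m\varepsilon_t\eta_t$. An empirical distribution function deviates uniformly by more than $\eta$ with probability at most $2\exp(-2n\eta^2)$ (Massart 1990). So, outside an event of probability $2mt^{-2}$, (6) gives $y_t\le m\varepsilon_t(|e_t|/2+\eta_t)$. For large $t$ this implies (i).

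*Condition (ii).* At the next increase of the integer sequence after time $t$, its logarithm rises by at least $1/(2n_t)$. The growth hypothesis therefore forces $n_t\ge\sqrt{\log t}$ for large $t$.

Take $L_t=\lfloor\log t/(4M\log\log t)\rfloor$. For $t<s\le t+L_t$, we have $n_s\le n_t(\log t)^{1/4}$ and $\varepsilon_s\prod_{j=t+1}^s(1+m\varepsilon_j)^{-1}\ge\varepsilon_t/2$. By (6), condition (ii) holds if
$$\sum_{s=t+1}^{t+L_t}Y_s\ge2m(\log t)^{5/8}.\tag{7}$$
The left side is a sum of $JL_t$ independent variables of the form $|\mathrm{Bin}(n,1/2)-n/2|/\sqrt n$, each with $n\ge\sqrt{\log t}$. The normalized binomial has atoms of mass at most $n^{-1/2}$, spaced $n^{-1/2}$ apart. At $\theta=(\log t)^{1/4}$, the Laplace transform of each summand is thus at most $2/\sqrt n+2/\theta\le4/\theta$. Hence (7) fails with probability at most
$$\exp\big(2m(\log t)^{7/8}\big)(4/\theta)^{JL_t}=t^{-J/(16M)+o(1)}\le t^{-2}.$$

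These failure probabilities are summable. By Lemma 4.5, the recursion started at time $T+1$ from $[-b_T,b_T]$ converges to $0$ with probability $1-O(1/T)$. Lemma 4.4 applies. □

**Corollary 2.** *Let $n_t=\lceil\exp\varphi(t)\rceil$, where $\varphi$ is concave and nondecreasing, and $\varphi(t)\ge\log\log t$ for large $t$. The algorithm avoids every excited strict saddle of every instance if and only if*
$$\limsup_{t\to\infty}\ \frac{\log n_t\,\log t}{t\,(\log\log t)^2}=\infty.$$

*Proof.* Sufficiency is Theorem 1. If the upper limit is finite, concavity gives $\varphi(t+1)-\varphi(t)=O(\psi(t)/t)$. Rounding adds at most $1/\log t$ to the increments of $\log n_t$, so Theorem 2 applies. □

For example, $n_t=\lceil\exp(t/\sqrt{\log t})\rceil$ is safe, while $n_t=\lceil\exp(t/\log t)\rceil$ is not.

### 4.4 Random Demand at the Trading Nodes

Wollega et al. treat an export as additional demand. When that demand has a density, it smooths the sampled kinks. We formalize this as follows.

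**Condition (D).** The scenario is $\omega=(d,g)$, and $H$ depends on $e$ and $d$ only through $e+d$. For every $\Delta\in\mathbb R^K$, the total variation distance between the laws of $(d+\Delta,g)$ and $(d,g)$ is at most $C|\Delta|$.

The second requirement holds, for instance, if $d$ is uniform on a box and independent of $g$.

**Lemma 4.6.** *Under (D), the samples used at two points $e,e'$ can be coupled so that $|D_n(e)-D_n(e')|\le CS/n$, where $S$ is binomial with mean at most $Cn|e-e'|$.*

*Proof.* Suppose two samples differ in $S$ places, and mark the second with a tilde. In Lemma 4.1, let $z_0$ be optimal for the first at $e$, and let $z_1$ be optimal for the second at $e+su$. Then
$$c_n(e+su)-c_n(e)\le F_n(z_1)-F_n(z_1-a)\le\tilde c_n(e+su)-\tilde c_n(e)+CsS/n.$$
So the two gradients differ by at most $CS/n$ wherever both exist.

Under (D), moving $e$ is the same as shifting all the demands. The probability that $c_n$ is not differentiable at $e$ is therefore continuous in $e$. It vanishes for almost every $e$ by Fubini's theorem, and hence for all $e$. Finally, couple $(d_i+e,g_i)$ and $(d_i'+e',g_i')$ maximally, independently over $i$. □

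**Theorem 3** *Suppose that*

- *(D) holds;*
- *$e^*$ is an excited strict saddle with $\nabla^2p(e^*)$ positive definite; and*
- *$n_t$ is nondecreasing and $\limsup_t\log n_t/\log t=\infty$.*

*Then the algorithm avoids $e^*$.*

*Proof.* Use the notation of Section 4.2, now with $P=I$. Inside $B$ we have $|e_{s+1}|\ge(1+\lambda\varepsilon_s/2)|e_s|-\varepsilon_s|\zeta_s|$. Thus $|e_T|\le R_{T-1}$ on $\Gamma_T$. By Markov's inequality, conditionally on any earlier history,
$$\mathbb P\big(\Gamma_T\cap\{|e_T|\ge T/(2\sqrt{n_T})\}\big)=O(1/T).\tag{8}$$

Consider two copies of the algorithm, with difference $\Delta_s$. Suppose both lie in $B$ and $n_s|\Delta_s|\ge1$. By Lemma 4.6, we can couple the next step so that
$$|\Delta_{s+1}|\ge(1-\varepsilon_s\xi_s)|\Delta_s|,\qquad\xi_s=C+CS/(n_s|\Delta_s|).$$
Here $\xi_s$ has conditional mean at most a constant $C_1$ and bounded conditional second moment.

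Put $A=8C_1+6$, and let $T\to\infty$ along times with $n_T\ge T^{3A}$. Let $t<T$ be the last time with $n_t\le T^{2A}$, so that $t\to\infty$. Start both copies from the same $e_t\in B$, and use independent samples at step $t$. By (3), with probability at least $q^2$,
$$|\Delta_{t+1}|\ge\sigma\varepsilon_t/(4\sqrt{n_t})\ge T^{-A-2}.$$

Use the coupling until time $T$, stopping earlier if a copy leaves $B$ or $n_s|\Delta_s|<1$. After stopping, use independent samples and set $\xi_s=0$. By Chebyshev's and Markov's inequalities, with conditional probability at least $1/2-o(1)$, all $\varepsilon_s\xi_s\le1/2$ and $\sum_{t<s<T}\varepsilon_s\xi_s\le2C_1\log T$. In that case, up to and including the stopping time,
$$|\Delta_s|\ge T^{-A-2-4C_1}=T^{1-3A/2}.$$
Since $n_s>T^{2A}$, the rule $n_s|\Delta_s|<1$ is never triggered. So either a copy leaves $B$, or $|\Delta_T|\ge T/\sqrt{n_T}$.

By (8), at least one copy leaves $B$ with probability at least $q^2/2-o(1)$. Each copy has the law of the algorithm, so $\mathbb P(\Gamma_t\mid\mathcal F_t)\le1-q^2/4+o(1)$. □

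The growth condition cannot be weakened to any fixed power.

**Theorem 4** *Let $n_t=\lceil n_0(t+1)^k\rceil$ with $k>0$. There is an instance with $K=1$, satisfying (D) with uniform demand and having a continuously differentiable expected recourse cost, on which the algorithm is trapped at an excited nondegenerate minimum of profit.*

*Proof.* Put $\beta=25(k+4)$ and $w=1/(2\beta)$. Let $d$ be uniform on $[-w,w]$, and let $g_1,g_2$ be fair signs, all independent. Take $X=[0,1]$, $f=0$, and
$$H=(|e+d|-w-x)^++\tfrac12|x-2g_1|+|e+d-2g_2|.$$
Its expectation is continuously differentiable near $X\times\mathbb R$, and $c(e)=3$ for $|e|\le2w$. Let $r(e)=e^2/2$ on $[-1/2,1/2]$.

Fix $|e|\le2w$ and put $\mu=\beta|e|$. The sample averages of the last two terms have slopes $-\bar g_1/2$ in $x$ and $-\bar g_2$ in $e$. Minimizing over $x$ gives, almost surely,
$$D_n(e)=\operatorname{sgn}(e)\min\{S/n,\ (-\bar g_1/2)^+\}-\bar g_2,$$
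where $S\sim\mathrm{Bin}(n,\mu)$ counts the scenarios with $|e+d|>w$. The variables $S,\bar g_1,\bar g_2$ are independent. Hence $1/n\le\mathbb ED_n(e)^2\le C/n$, and (2) holds.

Put $\eta=1/(4\sqrt n)$. The Paley–Zygmund inequality and symmetry give $\mathbb P(-\bar g_1/2\ge\eta)\ge3/32$. Also $\min\{y,\eta\}\ge y-y^2/(4\eta)$. For $\mu\le\eta$ and $n\ge4$, it follows that
$$\operatorname{sgn}(e)\,\mathbb ED_n(e)\ge\tfrac3{32}\,\mu\big(\tfrac34-n^{-1/2}\big)\ge\beta|e|/50.$$
In this range, and for large $t$,
$$\mathbb E[e_{t+1}^2\mid\mathcal F_t]\le(1-(k+1)\varepsilon_t)e_t^2+C\varepsilon_t^2/n_t.$$

Let $U_t=(t+\tau)^ke_t^2$. Choose $u_0>0$ so that $U_t\le u_0$ implies $\beta|e_t|\le1/(4\sqrt{n_t})$. Then $\mathbb E[U_{t+1}\mid\mathcal F_t]\le U_t+C\varepsilon_t^2$ as long as $U_t\le u_0$. The maximal inequality for nonnegative supermartingales gives
$$\mathbb P\Big(\sup_{t\ge T}U_t>u_0\ \Big|\ \mathcal F_T\Big)\le\frac{U_T+C/T}{u_0}.$$
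On the complementary event, $e_t\to0$. Lemma 4.4 applies. □

This instance meets all three conditions of Theorem 1 of Wollega et al. When $K=1$, Theorem 3 covers every excited strict saddle. We have not settled whether superpolynomial growth under (D) also excludes saddles with a Hessian that is not positive definite.

## 5 A TWO-DAM EXAMPLE

The instance in Theorem 2 is designed to attain the threshold. A very small dispatch model comes close to it.

Two identical plants schedule outputs $x_1,x_2\in[0,1]$ to meet a unit local demand and the export $e$. Each river is independently wet ($g_i=1$) or dry ($g_i=0$), with equal probability. Output not covered by the river uses stored water at unit cost, and imbalance costs $2$ per unit:
$$H=(x_1-g_1)^++(x_2-g_2)^++2|1+e-x_1-x_2|.$$
Then $c(e)=(1+e)/2$ on $[-1,1]$. With revenue $r(e)=(e+e^2)/2$ on $[-1/2,1/2]$, the profit there is $(e^2-1)/2$. Every small trade is better than no trade.

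Let $m_i$ be the sampled fraction of dry scenarios at plant $i$. The sampled program loads the apparently cheaper plant first. Its price is $\min(m_1,m_2)$ for small imports and $\max(m_1,m_2)$ for small exports. On average it discourages both.

**Proposition 5.1.** *If $n_t$ is nondecreasing and unbounded, and $\log(n_{t+1}/n_t)=o(1/\log t)$, then the algorithm is trapped at $e=0$ in this instance.*

*Proof.* Let $Y_t=\sqrt{n_t}(\max_im_i-1/2)$ if $e_t\ge0$, and $Y_t=\sqrt{n_t}(1/2-\min_im_i)$ otherwise. Then $y_t=\varepsilon_tY_t/\sqrt{n_t}$ when $|e_t|\le1/2$. By symmetry, the conditional law of $Y_t$ does not depend on the past. Its mean is $\sqrt{n_t}\,\mathbb E|m_1-m_2|/2$, which is bounded below by a positive constant by Khintchine's inequality. Bounded differences give $\mathbb E\exp(\theta(Y_t-\mathbb EY_t))\le\exp(\theta^2/4)$.

In Lemma 4.5, take $b_t=\varepsilon_t\sqrt{\log t/n_t}$ and $L_t=\lceil A\log t\rceil$. By Hoeffding's inequality, (i) fails at time $t$ with probability $O(t^{-2})$.

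For large $t$, the sum in (ii) is $\varepsilon_t/\sqrt{n_t}$ times a weighted sum of $L_t$ of the $Y_s$, with deterministic weights in $[1/2,1]$. That weighted sum is at least $L_t/C\ge\sqrt{\log t}$, except with probability $\exp(-L_t/C)$. This probability is at most $t^{-2}$ when $A$ is large. Lemmas 4.5 and 4.4 complete the proof. □

On this fixed instance, every polynomial schedule is trapped at the no-trade plan, and so is $\lceil\exp(t^b)\rceil$ for every $0<b<1$.
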